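\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\mypara}[1]{{\smallskip\noindent\bf #1}\hspace{0.1in}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\vb}[1]{\mathbf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Interference-Free Convergence and Round Complexity of Federated Learning in Massive MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study strongly convex federated learning (FL) over a massive multiple-input multiple-output (MIMO) uplink whose transmitters do not know the current channel. With $K$ clients and $M$ antennas, the known error bound for random orthogonalization after $T$ rounds has order $(1/K+1/M)/T$, so the speedup stops at $M$ clients. We obtain the interference-free order $1/(KT)$ for every $K$, $M$ and signal-to-noise ratio (SNR), with the same slots and power, after an explicit warm-up. We also prove a lower bound that holds for all interactive protocols, even with unlimited power and feedback. For a $d$-dimensional model, gradient variance $\sigma^2$, bounded condition number and $\SNR\ge\max\{1,d/M\}$, the number of rounds needed to reach a small error $\epsilon$ is $1+\sigma^2/(\mu K\epsilon)+K/\sqrt{d(M+d)}$, where $\mu$ is the strong convexity parameter. This is tight up to logarithmic factors when $d\le M$. When $d>M$, it is tight up to a further factor $d^{o(1)}$, using feedback of outdated channel estimates.
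\end{abstract}

\section{Introduction}

A main attraction of federated learning (FL) \cite{mcmahan} is that $K$ clients can reduce the variance of a stochastic gradient by a factor $K$. In a wireless system this gain has to survive the uplink. Over-the-air computation \cite{nazer,zhu} lets all clients share the same slots, but it normally relies on each client compensating for its own fading. This requires current channel state information at the transmitter (CSIT).

A base station (BS) with $M$ antennas can dispense with CSIT by projecting its received signal onto the sum of the channel vectors. This receiver was studied by Amiri et al.\ \cite{amiri} and, under the name \emph{random orthogonalization}, by Wei, Shen, Yang and Poor \cite{wei}. For $L$-smooth, $\mu$-strongly convex losses whose stochastic gradients have second moment at most $H^2$, Theorem~1 of \cite{wei} states that
\begin{equation}\label{eq:old}
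\E f(\vb w_T)-f^*\le\frac{2LH^2}{\mu^2(T+\gamma)}\left(\frac1K+\frac1M+\frac1{MK\,\SNR}\right)+\frac{L(1+\gamma)\norm{\vb w_0-\vb w^*}^2}{2(T+\gamma)},
\end{equation}
where $\gamma$ is a step size parameter. The term $1/M$ comes from interference. However long the training lasts, it limits the speedup to order $\min\{K,M\}$.

This paper shows that interference can be paid for with an additive number of rounds, and finds that number. Let $d$ be the model dimension and
\[
G\triangleq\sqrt{d(M+d)}.
\]
Our first design applies random orthogonalization to many pilot groups at once and rounds the results to integers. For $d\le M$ and $\SNR\ge1$, it sums the bits of about $\sqrt{Md}$ clients exactly in logarithmically many rounds. A second design uses outdated channel estimates to handle $d^{1-o(1)}$ clients per round when $d>M$. Theorem~\ref{thm:upper} then replaces \eqref{eq:old} by a bound of order $H^2/(\mu KT)$ after a warm-up. Theorem~\ref{thm:lower} is the converse. Up to logarithms, no protocol has error below $H^2/(\mu G^2T)$ during the first $K/G$ rounds, even with exact gradients, client memory, arbitrary coding and full output feedback. Its proof simulates the MIMO uplink by a short public conversation among a random subset of the clients.

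Blind aggregation has been developed in several directions. The journal version \cite{weiJ} of \cite{wei} covers the downlink. It also cancels interference with a channel echo, which gives each client a coefficient of the \emph{current} channel. Common and orthogonal pilots are compared in \cite{becirovic}, and digital blind aggregation is studied in \cite{razavikia,qiao}. Recent convergence bounds for blind and noncoherent schemes \cite{elshazly,wen} retain an aggregation error term in each step. Decoding clients individually from orthogonal pilots by zero-forcing avoids interference, but serves only $O(\min\{M,d\})$ clients per round. This is far below $G$ unless $M$ and $d$ are comparable. The lower bounds in \cite{jha,jha2,lee} concern Gaussian channels without fading. We know of no published bound that identifies the scale $K/G$. The tools that we borrow are credited where they are used.

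Section~\ref{sec:model} sets up the model, and Section~\ref{sec:design} describes the two designs. Section~\ref{sec:analysis} proves the lower bounds and the convergence theorem. Section~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

Throughout, $c,C,C_0,C_1$ are positive universal constants, and $c,C$ may change from line to line.

\subsection{FL Model}
Client $k\in[K]$ has a loss $f_k$ on a known compact convex set $\W\subset\R^d$.\footnote{A bounded domain is needed because a strongly convex function on all of $\R^d$ cannot have bounded gradients.} The objective $f=\frac1K\sum_kf_k$ has minimizer $\vb w^*$ and minimum $f^*$ on $\W$. A \emph{protocol} repeats the following steps in each round.
\begin{enumerate}
\item \textbf{Downlink communication.} The BS broadcasts, without error, a message that depends on its observations in earlier rounds.
\item \textbf{Local computation.} Each client evaluates at most one stochastic gradient $\nabla\tilde f_k$, at a point of $\W$.
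\item \textbf{Uplink communication.} Each client sends $d+1$ symbols, which may depend on everything it has seen.
\item \textbf{Server aggregation.} The BS updates its state from the received signal.
\end{enumerate}
Private and shared randomness are allowed. After $T$ rounds the BS outputs $\vb w_T\in\W$. The budget per round is that of \eqref{eq:old}, which uses one stochastic gradient, one pilot slot and $d$ data slots.

\subsection{Communication Model}
In slot $u$ of a round, the BS receives
\begin{equation}\label{eq:channel}
\vb y_u=\sum_{k\in[K]}\vb h_kx_{k,u}+\vb n_u\in\mathbb C^M,\qquad |x_{k,u}|\le1.
\end{equation}
The channels $\vb h_k\sim\mathcal{CN}(0,\vb I)$ are constant within a round and independent across clients and rounds. The noise vectors $\vb n_u\sim\mathcal{CN}(0,\nu\vb I)$ are independent, with $\nu\triangleq1/\SNR>0$. This is the normalization of \cite{weiJ} multiplied by $\sqrt M$. Our designs estimate every channel quantity from noisy pilots. Our lower bounds hold even if the power constraint is dropped and the BS is given $\vb h_s=\sum_k\vb h_k$ exactly, as it is in \cite{wei}.

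\section{Exact Aggregation}\label{sec:design}

Both designs solve the \emph{bit summation} problem: client $k$ holds $\vb b_k\in\{0,1\}^d$, and the BS wants the integer vector $\sum_k\vb b_k$. The clients are divided into \emph{cohorts}, which are served one after another. Let $P=\lceil d/2\rceil$. Each round has $P$ pilot slots, which leaves at least $P$ data slots. The pilots are the $P$ orthogonal Fourier sequences with entries of modulus one.

\subsection{Grouped Random Orthogonalization}
Use $\lceil K/g\rceil$ cohorts of size at most
\begin{equation}\label{eq:g}
g=\min\{K,\lceil\sqrt{Md}+\nu\rceil\}.
\end{equation}
Split each cohort into at most $P$ groups of size at most $\lceil g/P\rceil$. Split the coordinates into two sets of size at most $P$. For each cohort and each set of coordinates, repeat the following steps for $r$ rounds.

\mypara{(1) Group channel summation.} The members of a group $A$ send the same pilot, and different groups send different pilots. By correlation, the BS obtains $\hat{\vb h}_A$, which is $\sum_{k\in A}\vb h_k$ plus $\mathcal{CN}(0,\frac\nu P\vb I)$ noise.

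\mypara{(2) Bit transmission.} Every client $k$ in the cohort sends $b_{k,j}$ in the data slot assigned to coordinate $j$.

\mypara{(3) Receiver computation.} The BS forms $\frac1M\re(\hat{\vb h}_A^H\vb y_j)$, which satisfies
\begin{equation}\label{eq:mean}
\E\left[\tfrac1M\re(\hat{\vb h}_A^H\vb y_j)\right]=\sum_{k\in A}b_{k,j}.
\end{equation}

The BS averages this statistic over the $r$ rounds, rounds it to the nearest integer, and adds the results over all groups.

\begin{remark}
With a single pilot and small noise, the statistic has variance of order $g^2/M$, so rounding works up to about $\sqrt M$ clients. With $P\le g$ pilots the variance has order $g^2/(PM)$, which permits about $\sqrt{Md}$ clients. No CSIT of any kind is used, and the receiver still consists of linear projections. In contrast to \cite{wei}, half of the slots carry pilots, and the BS learns the sum of each group.
\end{remark}

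\subsection{Retrospective Cancellation}
When $d>M$, spatial separation is the bottleneck of the first design. The second design instead has the clients absorb past interference into values that they have not yet sent.

Let $s$ be the largest integer with $2^{s^2+s}\le P$. We use this design only when $s\ge1$. Put $Q=\{0,\dots,2^s-1\}^s$ and $N=|Q|=2^{s^2}$. Then
\begin{equation}\label{eq:sizes}
|Q+Q|\le2^sN\le P,\qquad d\le2^{3s+3}N.
\end{equation}
A \emph{pass} treats one cohort of at most $N$ clients, one block of $N$ coordinates (padded with zeros if needed), and one scale $i\ge1$. Label the clients by distinct points $k\in Q$, the coordinates by $j\in Q$, and the data slots by $u\in Q+Q$. Let $Z_j$ be the sum of $b_{k,j}$ over the cohort. Client $k$ keeps residuals $\psi_{j,k}\in[0,1)$, initially $2^{-i}b_{k,j}$. The BS keeps accumulators $A_j$, initially zero. The pass spends one round on each integer $\theta$, from $s(2^s-1)^2$ down to $0$.

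\mypara{(1) Channel estimation.} The clients send distinct pilots. The BS computes the minimum mean-square-error estimates $\hat{\vb h}_k$. It sets $\vb v_k=\hat{\vb h}_k/\|\hat{\vb h}_k\|^2$ and $c_{kl}=\re(\vb v_k^H\hat{\vb h}_l)$, so that $c_{kk}=1$.

\mypara{(2) Residual transmission.} For each $j$ with $\norm{j-k}^2=\theta$, client $k$ sends $x_{k,j+k}=\psi_{j,k}$. It is silent in the other data slots.

\mypara{(3) Receiver computation and correction.} For each pair $(j,k)$ with $\norm{j-k}^2=\theta$, the BS adds to $A_j$ the number
\[
\re(\vb v_k^H\vb y_{j+k})=\sum_lc_{kl}x_{l,j+k}+\re(\vb v_k^H\vb z_{j+k}),\qquad
\vb z_u\triangleq\vb n_u+\sum_l(\vb h_l-\hat{\vb h}_l)x_{l,u}.
\]
The next downlink carries the coefficients $c_{kl}$. For each such pair $(j,k)$, every client $l$ in the cohort subtracts $c_{kl}x_{l,j+k}$ from $\psi_{j,l}$, modulo $1$.

\smallskip
The correction with $l=k$ clears $\psi_{j,k}$. A nonzero correction with $l\ne k$ requires $\norm{j+k-2l}^2=\theta$. In that case the parallelogram law gives
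\[
\norm{j-l}^2=\tfrac12\norm{j-k}^2+\tfrac12\norm{j+k-2l}^2-\norm{k-l}^2<\theta.
\]
Such a correction therefore affects only a residual that is cleared later, and all residuals vanish at the end of the pass. Modulo $1$, the quantity $A_j+\sum_l\psi_{j,l}$ changes only by the noise terms. Hence the final accumulator is
\begin{equation}\label{eq:pass}
A_j\equiv2^{-i}Z_j+e_j\pmod1,\qquad e_j=\sum_k\re(\vb v_k^H\vb z_{j+k}),
\end{equation}
where the term indexed by $k$ comes from the round $\theta=\norm{j-k}^2$.

\begin{remark}
This design needs up to $N^2$ extra downlink coefficients per round, all of which concern a past channel. The value of outdated CSIT was discovered by Maddah-Ali and Tse \cite{mat}, and delayed state feedback is used for modulo-sum computation in \cite{khisti}. Our schedule adapts the sphere argument of Behrend \cite{behrend} and the induced matchings of Alon, Moitra and Sudakov \cite{ams}. Its role is to fit a cohort of size $d^{1-o(1)}$ into only $d$ coordinates. Reduction modulo $1$ controls the power, as in Tomlinson--Harashima precoding.
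\end{remark}

\section{Performance Analysis}\label{sec:analysis}

We first prove lower bounds for all protocols, and then show that the designs above approach them. The following assumptions hold for all $k\in[K]$ and $\vb v,\vb w\in\W$. We write $\kappa=L/\mu$.

\begin{assumption}\label{as:1}
\textbf{$L$-smooth:} $\norm{\nabla f_k(\vb v)-\nabla f_k(\vb w)}\le L\norm{\vb v-\vb w}$.
\end{assumption}
\begin{assumption}
\textbf{$\mu$-strongly convex:} $\langle\nabla f_k(\vb v)-\nabla f_k(\vb w),\vb v-\vb w\rangle\ge\mu\norm{\vb v-\vb w}^2$.
\end{assumption}
\begin{assumption}
\textbf{Unbiased gradients:} $\E\nabla\tilde f_k(\vb w)=\nabla f_k(\vb w)$, with independent randomness across clients and evaluations.
\end{assumption}
\begin{assumption}\label{as:4}
\textbf{Bounded moments:} $\E\|\nabla\tilde f_k(\vb w)\|^2\le H^2$ and $\E\|\nabla\tilde f_k(\vb w)-\nabla f_k(\vb w)\|^2\le\sigma^2$, where $0\le\sigma\le H$.
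\end{assumption}
The choice $\sigma=H$ is always valid, so the variance bound is not an extra restriction.

\subsection{Lower Bounds}

The difficulty in a converse is that superposition makes the clients' data dependent given the received signals. The BS may know their sum while knowing little about any one summand. We remove this dependence by passing to a \emph{blackboard protocol}.

In such a protocol, players with private inputs take turns writing on a public board. What a player writes depends on its input, its private coins, the public coins and the board. Messages carry the writer's index, so silence costs nothing. Transcripts are encoded as self-delimiting bit strings, and the output is a function of the transcript and the public coins. Given the public coins, the probability of a transcript is a product of factors that each depend on one player's input. Thus \emph{independent inputs remain independent given the transcript and the public coins}. This is the standard rectangle property; see \cite{baryossef}.

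The first lemma combines rejection sampling from public coins \cite{harsha}, a Gaussian integral of Hubbard--Stratonovich type, and the Poisson estimator of an exponential \cite{beskos}.

\begin{lemma}[\textbf{\em Sampling on a blackboard}]\label{lem:sample}
Let $B,R$ be positive integers. Suppose that player $i\in[m]$ holds a positive semidefinite matrix $\vb X_i\in\R^{n\times n}$, and let $\vb X=\sum_i\vb X_i$. There is a blackboard protocol that terminates almost surely on all inputs and has the following property. If
\begin{equation}\label{eq:trace}
\tr\vb X\le\frac1{52R\sqrt B},
\end{equation}
then its output is within total variation $3e^{-R}$ of $B$ independent $\mathcal N(0,\vb I+\vb X)$ vectors, and its expected length is at most $C\ln(2m)$ bits.
\end{lemma}

\begin{proof}
The protocol runs independent trials. A trial draws independent public vectors $\vb y_j,\boldsymbol\eta_j\sim\mathcal N(0,\vb I)$ for $j\in[B]$. With $\mathrm i=\sqrt{-1}$, player $i$ computes
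\[
u_i=\frac12\sum_{j=1}^B(\vb y_j+\mathrm i\boldsymbol\eta_j)^T\vb X_i(\vb y_j+\mathrm i\boldsymbol\eta_j).
\]
For $x\ge0$ and a standard normal $\eta$, we have $\E e^{x(y+\mathrm i\eta)^2/2}=(1+x)^{-1/2}e^{xy^2/(2+2x)}$. Diagonalizing $\vb X$ therefore gives
\begin{equation}\label{eq:hs}
\E\big[e^{\sum_iu_i}\mid\vb y\big]=\rho(\vb y),
\end{equation}
where $\vb y=(\vb y_1,\dots,\vb y_B)$ and $\rho$ is the density of $\mathcal N(0,\vb I+\vb X)^{\otimes B}$ with respect to $\mathcal N(0,\vb I)^{\otimes B}$.

Write $u_i=\sum_{\omega\in\{\pm1,\pm\mathrm i\}}\omega u_{i,\omega}$, where the $u_{i,\omega}\ge0$ are the positive and negative parts of $\re u_i$ and $\im u_i$. Player $i$ draws independent Poisson variables $J_{i,\omega}$ with means $2Ru_{i,\omega}$, and writes the letter $(i,\omega)$ exactly $J_{i,\omega}$ times. One more letter ends the trial. Put
\[
J=\sum_{i,\omega}J_{i,\omega},\qquad
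\hat\rho=\re\prod_{i,\omega}\Big(1+\frac\omega{2R}\Big)^{J_{i,\omega}},\qquad
\rho'=\begin{cases}\hat\rho,&J\le R,\\1,&J>R.\end{cases}
\]
Since $|\hat\rho-1|\le e^{J/(2R)}-1$, we have $1/3\le\rho'\le2$. A public coin accepts the trial with probability $\rho'/2$, in which case the protocol outputs $\vb y$. On every input, the expected number of trials is at most $6$.

Now assume \eqref{eq:trace}, and let $V=\sum_i(|\re u_i|+|\im u_i|)$. Expand each $\vb X_i$ in its eigenvectors. This bounds $V$ by a nonnegative combination, of total weight $2\tr\vb X$, of variables distributed as $|\zeta|$. Here $\zeta=\sum_{j\le B}\xi_j\xi_j'$ for independent standard normals $\xi_j,\xi_j'$, and we used that $(\xi_j^2-\xi_j'^2)/2$ has the law of $\xi_j\xi_j'$. As $\E e^{t\zeta}=(1-t^2)^{-B/2}$ for $|t|<1$, Jensen's inequality gives
\[
\E e^{2J}=\E e^{2R(e^2-1)V}\le\E e^{13RV}\le\E e^{|\zeta|/(2\sqrt B)}\le2\Big(1-\frac1{4B}\Big)^{-B/2}\le3.
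\]
In particular $\E J\le1$. By Wald's identity the protocol writes at most $12$ letters on average, from an alphabet of size $4m+1$.

The same estimate shows that $\hat\rho$ is integrable. The Poisson generating function and \eqref{eq:hs} give $\E[\hat\rho\mid\vb y]=\rho(\vb y)$. Let $\bar\rho=\E[\rho'\mid\vb y]$. Then
\[
\E|\bar\rho-\rho|\le\E\big[e^{J/(2R)}\mathbf 1\{J>R\}\big]\le e^{-R}\,\E e^{2J}\le3e^{-R}.
\]
The output has density $\bar\rho/\E\bar\rho$ with respect to the proposal law. Its $L^1$ distance from $\rho$ is at most $|1-\E\bar\rho|+\E|\bar\rho-\rho|\le6e^{-R}$, which proves the total variation bound.
\end{proof}

The next lemma shows that, apart from a few members, a random subset of the transmitters is weak compared with all the others. The weights in its proof are a version of the coherence-reducing reweighting of Cohen et al.\ \cite{cohen}.

\begin{lemma}[\textbf{\em Random subsets}]\label{lem:subset}
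Let $\boldsymbol\Sigma_0\succ0$ and $\vb X_1,\dots,\vb X_{mD}\succeq0$ be fixed real $n\times n$ matrices. Partition $[mD]$ into $m$ blocks of size $D$, and form $S$ by choosing one index from each block, uniformly and independently. Put
\begin{equation}\label{eq:Phi}
\alpha=\frac nD,\qquad\boldsymbol\Sigma_{-S}=\boldsymbol\Sigma_0+\sum_{i\notin S}\vb X_i,\qquad
\Phi=\sum_{i\in S}\min\Big\{1,\frac{\tr(\boldsymbol\Sigma_{-S}^{-1}\vb X_i)}{2\alpha}\Big\}.
\end{equation}
Then $\Prb(\Phi>x)\le6e^{-x}$ for $0\le x\le1/(2\alpha)$.
\end{lemma}

\begin{proof}
For $\lambda\in[0,1]^{mD}$, let $\boldsymbol\Sigma_\lambda=\boldsymbol\Sigma_0+\sum_i\lambda_i\vb X_i$. The map with coordinates $\alpha/\max\{\alpha,\tr(\boldsymbol\Sigma_\lambda^{-1}\vb X_i)\}$ sends this cube continuously into itself. By Brouwer's theorem it has a fixed point $\lambda$. At that point,
\[
\ell_i\triangleq\lambda_i\tr(\boldsymbol\Sigma_\lambda^{-1}\vb X_i)=\min\{\alpha,\tr(\boldsymbol\Sigma_\lambda^{-1}\vb X_i)\},\qquad\sum_i\ell_i\le n.
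\]
Using $e^t\le1+(e-1)t$ on $[0,1]$ and independence across blocks, we get
\[
\E\exp\Big(\sum_{i\in S}\frac{\ell_i}\alpha\Big)\le\exp\Big(\frac{(e-1)n}{D\alpha}\Big)\le6.
\]
So, except with probability $6e^{-x}$, we have $\sum_{i\in S}\ell_i\le x\alpha\le1/2$. On this event $\sum_{i\in S}\lambda_i\vb X_i\preceq\frac12\boldsymbol\Sigma_\lambda$, and hence $\boldsymbol\Sigma_{-S}\succeq\frac12\boldsymbol\Sigma_\lambda$. Each term of $\Phi$ is then at most $\ell_i/\alpha$, so $\Phi\le x$.
\end{proof}

\begin{theorem}[\textbf{\em Lower bounds for all protocols}]\label{thm:lower}
Let $\W$ be the ball of radius $H/(2\mu)$ about the origin. Consider any protocol with $T\ge1$ rounds, at any SNR, possibly with unlimited power and with $\vb h_s$ known at the BS. Let $\epsilon_T$ be the supremum of $\E f(\vb w_T)-f^*$ over all instances satisfying Assumptions \ref{as:1}--\ref{as:4}. Then
\begin{equation}\label{eq:stat}
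\epsilon_T\ge\frac{c\,\sigma^2}{\mu KT}.
\end{equation}
If $K\ge CGT\ln^3(3dT)$, then also
\begin{equation}\label{eq:comm}
\epsilon_T\ge\frac{c\,H^2}{\mu G^2T\ln^5(3dT)}.
\end{equation}
The second bound holds already for quadratic losses with exact gradients.
\end{theorem}

\begin{proof}
The bound \eqref{eq:stat} is the classical two-point argument. Let every stochastic gradient be $\mu\vb w-\frac\sigma2\xi\vb e_1$, where $\xi\in\{\pm1\}$ has mean $\vartheta$ in one instance and $-\vartheta$ in the other, with $\vartheta=1/(4\sqrt{KT})$. Both instances satisfy the assumptions, and their minimizers are $\sigma\vartheta/\mu$ apart. The relative entropy between the laws of all $KT$ samples is at most $3KT\vartheta^2=3/16$. Pinsker's inequality and Le Cam's method give \eqref{eq:stat}. We prove \eqref{eq:comm} in five steps.

\mypara{(1) The instance.} For a large constant $C_0$, set
\[
n=2(d+2),\quad B=\lceil M/n\rceil,\quad m=\lceil C_0T\ln(3T)\rceil,\quad R=\lceil\ln(32m(3n+6)T)\rceil,\quad D=\lceil104R^2n\sqrt B\rceil.
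\]
Then $R\le C\ln(3dT)$ and $D\le CR^2G$, so the hypothesis ensures $K>mD$. Form $mD$ \emph{teams} of $q=\lfloor(K-1)/(mD)\rfloor$ clients each. At least one client is left over, and $q/K\ge1/(2mD)$.

Give team $i$ an independent uniform vector $\vb a_i\in\{\pm1\}^d$. Its members have the loss $\frac\mu2\|\vb w-H\vb a_i/(2\mu\sqrt d)\|^2$, and the leftover clients have the loss $\frac\mu2\norm{\vb w}^2$. Gradients are exact and have norm at most $H$ on $\W$. We have
\begin{equation}\label{eq:gap}
f(\vb w)-f^*=\frac\mu2\Big\|\vb w-\beta\sum_i\vb a_i\Big\|^2,\qquad\beta=\frac{qH}{2\mu K\sqrt d}\ge\frac H{4\mu mD\sqrt d}.
\end{equation}
It suffices to bound the error averaged over $\vb a=(\vb a_i)_i$. For this purpose we may fix the protocol's own randomness and assume that it is deterministic.

In one round, an antenna observes its entry of $\vb h_s$ and $d+1$ channel outputs. Regard these as a vector in $\R^n$. Given $\vb a$ and the earlier observations, the $M$ antenna vectors are independent centered Gaussians with covariance
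\[
\boldsymbol\Sigma_0+\sum_{i=1}^{mD}\vb X_i.
\]
Here $\vb X_i\succeq0$ is the contribution of team $i$, and depends only on $\vb a_i$ and the earlier observations. The matrix $\boldsymbol\Sigma_0$ accounts for the noise and the leftover clients, and depends only on the earlier observations. It is positive definite, because a leftover client contributes to $\vb h_s$ and all other coordinates contain independent noise.

\mypara{(2) The simulation.} Draw $S$ as in Lemma~\ref{lem:subset}, independently of $\vb a$. The $m$ teams in $S$ are the players. Let $\Omega$ consist of $S$, the vectors $(\vb a_i)_{i\notin S}$ and the public coins. All of $\Omega$ is public.

Given the observations simulated so far, the matrix $\boldsymbol\Sigma_{-S}$ of the next round is public, and player $i$ knows $\vb X_i$. Call player $i$ \emph{loud} if $\tr(\boldsymbol\Sigma_{-S}^{-1}\vb X_i)>2\alpha$, where $\alpha=n/D$. Every loud player writes its index and its vector $\vb a_i$. The matrix
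\[
\boldsymbol\Gamma=\boldsymbol\Sigma_{-S}+\sum_{i\text{ loud}}\vb X_i
\]
is now public. The players run the protocol of Lemma~\ref{lem:sample} independently $n$ times. Loud players use the input $0$, and the others use $\boldsymbol\Gamma^{-1/2}\vb X_i\boldsymbol\Gamma^{-1/2}$. The first $M$ of the $nB$ output vectors, multiplied by $\boldsymbol\Gamma^{1/2}$, form the simulated observation. Let $\Pi$ be the transcript of all $T$ rounds.

\mypara{(3) Accuracy of the simulation.} Let $\Phi_t$ be the quantity \eqref{eq:Phi} in round $t$, and call the round \emph{good} if $\Phi_t\le R$. There are at most $\Phi_t$ loud players. Since $\boldsymbol\Gamma\succeq\boldsymbol\Sigma_{-S}$, the inputs to Lemma~\ref{lem:sample} in a good round have total trace at most $2\alpha R\le1/(52R\sqrt B)$. The simulated observation is then within total variation $3ne^{-R}$ of the correct conditional law.

In the real execution, the matrices of round $t$ are independent of $S$. As $R\le1/(2\alpha)$, Lemma~\ref{lem:subset} shows that in the real execution
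\begin{equation}\label{eq:real}
\Prb(\Phi_t>R)\le6e^{-R},\qquad\E[\Phi_t\mathbf 1\{\Phi_t\le R\}]\le\int_0^R6e^{-x}dx\le6.
\end{equation}
Run both executions with the same $(\vb a,S)$. Couple their next observations maximally as long as all previous observations agree and the round is good. Let $\Ev$ be the event that all rounds are good and all observations agree. Considering the first round at which this fails gives
\begin{equation}\label{eq:couple}
\Prb(\Ev^c)\le T(6+3n)e^{-R}\le\frac1{32m}.
\end{equation}

\mypara{(4) Information in the transcript.} On $\Ev$, the two executions have the same $\Phi_t$. So \eqref{eq:real} bounds the expected number of announcements made on $\Ev$ by $6$ per round, and each costs at most $d+C\ln(2m)$ bits. Whether a simulated round is good is determined before its sampling starts. Given that it is good, the sampling costs at most $Cn\ln(2m)$ bits on average. Hence
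\[
\E[|\Pi|\mathbf 1_{\Ev}]\le C_1Td\ln(2m).
\]
Write $\vb a_S=(\vb a_i)_{i\in S}$, and measure information in bits. Condition on $\mathbf 1_{\Ev}$. On $\Ev$, bound the entropy of $\Pi$ by its expected length. On $\Ev^c$, bound the entropy of $\vb a_S$ by $md$. This gives
\[
I(\vb a_S;\Pi\mid\Omega)\le1+md\,\Prb(\Ev^c)+C_1Td\ln(2m)\le\frac{md}2
\]
when $C_0$ is large enough.

Given $\Omega$, the $md$ signs in $\vb a_S$ are independent and uniform. Their entropies given $(\Pi,\Omega)$ therefore average at least $1/2$. The binary entropy function satisfies $h_2(p)\le2\sqrt{p(1-p)}$, so the entropy of a sign is at most its standard deviation. By Jensen's inequality,
\begin{equation}\label{eq:var}
\sum_{i\in S}\sum_{j=1}^d\Var(a_{i,j}\mid\Pi,\Omega)\quad\text{has expectation at least }\frac{md}4.
\end{equation}

\mypara{(5) The error.} By the rectangle property, the vectors $\vb a_i$ with $i\in S$ are independent given $(\Pi,\Omega)$. Their conditional variances therefore add. By \eqref{eq:var}, every function of $(\Pi,\Omega)$ estimates $\vb Z_S=\sum_{i\in S}\vb a_i$ with mean squared error at least $md/4$.

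Let $\hat{\vb Z}$ be the projection of $\vb w_T/\beta-\sum_{i\notin S}\vb a_i$ onto $[-m,m]^d$. In the simulation, it is a function of $(\Pi,\Omega)$. Its squared error never exceeds $4m^2d$. By \eqref{eq:couple}, the real execution satisfies
\[
\E\Big\|\frac{\vb w_T}\beta-\sum_i\vb a_i\Big\|^2\ge\E\|\hat{\vb Z}-\vb Z_S\|^2\ge\frac{md}4-\frac{4m^2d}{32m}=\frac{md}8.
\]
Now \eqref{eq:gap} gives $\epsilon_T\ge H^2/(256\mu mD^2)$, which implies \eqref{eq:comm}.
\end{proof}

\subsection{Convergence Analysis}

We begin with the cost of one bit summation.

\begin{lemma}[\textbf{\em One exact aggregation}]\label{lem:sum}
For $0<\delta\le1/2$, bit summation can be solved on every input, with error probability at most $\delta$, in $C\tau\ln(2Kd/\delta)$ rounds in each of the following cases.
\begin{enumerate}
\item[(a)] For all $K,M,d,\nu$, without any channel feedback, with
\begin{equation}\label{eq:tau1}
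\tau=1+\frac K{\sqrt{Md}}+\frac{K+\nu}M\Big(1+\frac\nu d\Big).
\end{equation}
\item[(b)] For $M\le d\le M/\nu$, with feedback of outdated channel estimates, with
\begin{equation}\label{eq:tau2}
\tau=\Big(1+\frac Kd\Big)e^{C\sqrt{\ln d}}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\ln(2Kd/\delta)$.

(a) Use grouped random orthogonalization. Each averaged statistic is the mean of $Mr$ independent, identically distributed variables, with expectation \eqref{eq:mean}. Each variable is the real part of a product of two centered complex Gaussians, whose variances have product at most
\[
v=\Big(1+\frac{g+\nu}P\Big)(g+\nu)\ge1.
\]
Its subexponential norm is thus at most $C\sqrt v$. By Bernstein's inequality, rounding fails with probability at most $2e^{-cMr/v}$. There are at most $Kd$ pairs of a group and a coordinate, so $r=\lceil Cv\ell/M\rceil$ suffices. The number of rounds is at most
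\[
2r\lceil K/g\rceil\le C\ell\,\frac Kg\Big(1+\frac{g+\nu}M+\frac{(g+\nu)^2}{Md}\Big).
\]
By \eqref{eq:g}, we have $K/g\le1+K/\sqrt{Md}$, $K\nu/g\le K+\nu$ and $g\le2\sqrt{Md}+\nu$. Therefore
\[
\frac Kg(g+\nu)\le2(K+\nu),\qquad\frac Kg(g+\nu)^2\le2K\sqrt{Md}+4\nu(K+\nu),
\]
and (a) follows.

(b) Here $\nu\le M/d\le1$. Use retrospective cancellation, and consider the error $e_j$ in \eqref{eq:pass}. With $p=P/(P+\nu)\ge1/2$, the estimates $\hat{\vb h}_k$ are independent $\mathcal{CN}(0,p\vb I)$ vectors. The estimation errors are independent of the estimates and of each other, and have covariance at most $\frac\nu P\vb I$. Given the earlier rounds, the transmitted symbols are fixed. The vectors $\vb z_u$ are then independent of the vectors $\vb v_k$, and each is centered with covariance at most $(\nu+N\nu/P)\vb I\preceq2\nu\vb I$.

Define $e_j'$ by replacing $\vb v_k$ in the formula for $e_j$ with $\vb v_k'=\vb v_k\mathbf 1\{\|\hat{\vb h}_k\|^2\ge p/(16N)\}$. The variable $\|\hat{\vb h}_k\|^2/p$ has the Gamma$(M,1)$ law, whose distribution function at $x$ is at most $x$. Since $e_j$ has at most $N$ terms, $\Prb(e_j'\ne e_j)\le1/16$. Moreover, $p\,\E\|\vb v_k'\|^2$ is at most $1/(M-1)$ for $M\ge2$, and at most $1+\ln(16N)$ for $M=1$. In both cases $\E\|\vb v_k'\|^2\le Cs^2/M$.

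Given the earlier rounds, the vectors $\vb v_k'$ are independent and symmetric. The terms of $e_j'$ are therefore centered and uncorrelated, both within and across rounds. By \eqref{eq:sizes},
\[
\E(e_j')^2\le\frac{CNs^2\nu}M\le\frac{CNs^2}d\le Cs^22^{-s}.
\]
By Chebyshev's inequality, there is a universal $s_0\ge1$ such that $\Prb(|e_j|\ge1/4)\le1/4$ whenever $s\ge s_0$. If $s<s_0$, then $d$ is bounded by a constant and (b) follows from (a).

For $s\ge s_0$, recover the binary digits of $Z_j\le2^{s^2}$ using the scales $i=1,\dots,s^2+1$ in turn. Once $Z_j\bmod2^{i-1}$ is known, there are two candidates for $2^{-i}Z_j\bmod1$, at distance $1/2$ on the circle. The one closer to $A_j$ is correct whenever $|e_j|<1/4$. A majority vote over $C\ell$ independent passes per scale makes all digits correct with probability at least $1-\delta$. A pass takes at most $s4^s$ rounds, so the total is at most
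\[
C\ell\,(s^2+1)\,s4^s\lceil d/N\rceil\lceil K/N\rceil\le C\ell\,s^32^{8s}(1+K/d).
\]
Since $s\le\sqrt{\log_2d}$, this proves (b).
\end{proof}

To pass from aggregation to learning, we use mini-batching, as in \cite{dekel}, together with the multi-stage accelerated method of Ghadimi and Lan \cite{gl}. Their guarantee is as follows. Let $f$ be $L$-smooth and $\mu$-strongly convex on a closed convex set. Suppose that each query returns a fresh unbiased gradient estimate with variance at most $\varsigma^2$, and that the initial gap is at most a known $V_0$. Then the method reaches expected gap at most $\epsilon$ after a predetermined number of queries, which is at most
\begin{equation}\label{eq:gl}
C\Big(\sqrt\kappa\max\{1,\ln(V_0/\epsilon)\}+\frac{\varsigma^2}{\mu\epsilon}\Big).
\end{equation}
Its queries and its output lie in the set.

\begin{theorem}[\textbf{\em Interference-free convergence}]\label{thm:upper}
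Let Assumptions \ref{as:1}--\ref{as:4} hold, and let $\tau$ be as in either case of Lemma~\ref{lem:sum}. For $0<\epsilon\le H^2/\mu$, there is a protocol with $\E f(\vb w_T)-f^*\le\epsilon$ and
\begin{equation}\label{eq:upper}
T\le C\Big(\frac{\sigma^2}{\mu K\epsilon}+\sqrt\kappa\,\tau\Lambda^3\Big),\qquad\Lambda\triangleq\ln\frac{3\kappa KdH^2}{\mu\epsilon}.
\end{equation}
In particular, for every $T\ge C\sqrt\kappa\,\tau\ln^3(3\kappa KdT)$, there is a protocol with $T$ rounds and
\begin{equation}\label{eq:rate}
\E f(\vb w_T)-f^*\le\frac{C\sigma^2}{\mu KT}+\frac{H^2}{\mu(KT)^2}.
\end{equation}
In case (a), the downlink carries only points of $\W$.
\end{theorem}

\begin{proof}
Strong convexity gives $f(\vb w)-f^*\le\norm{\nabla f(\vb w)}^2/(2\mu)\le H^2/(2\mu)$ on $\W$. Take this as $V_0$, and set
\[
b=\max\Big\{1,\Big\lceil\frac{\sigma^2}{\mu K\epsilon\sqrt\kappa\Lambda}\Big\rceil\Big\},\qquad\Delta=\sqrt{\mu\epsilon/d}.
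\]
First consider an ideal execution. At each query point, every client averages $b$ stochastic gradients. It then rounds each coordinate at random to an adjacent multiple of $\Delta$, without bias. The BS receives the exact mean of these $K$ vectors. This is an unbiased estimate of $\nabla f$ with variance at most
\[
\frac{\sigma^2}{Kb}+d\Delta^2\le2\mu\epsilon\sqrt\kappa\Lambda.
\]
By \eqref{eq:gl}, the ideal execution reaches expected gap $\epsilon/2$ after $F\le C\sqrt\kappa\Lambda$ queries, where we may take $F\ge1$.

To implement a query, put $\delta=\mu\epsilon/(2H^2F)$ and $U=\lceil H\sqrt{K/\delta}/\Delta\rceil$. Each client divides its rounded vector by $\Delta$, clips the entries to $[-U,U]$, and adds $U$. By Markov's inequality, the probability that any client clips is at most $\delta$. The resulting integers have at most $C\Lambda$ binary digits. Apply Lemma~\ref{lem:sum} to each digit, with total error probability $\delta$. Since $\ln(1/\delta)\le C\Lambda$, this takes at most $C\tau\Lambda^2$ rounds. From the digit sums the BS recovers the mean.

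The real and ideal executions can thus be coupled to agree except with probability $2F\delta=\mu\epsilon/H^2$. The output always lies in $\W$, so disagreement adds at most $\epsilon/2$ to the expected gap. The number of rounds is at most $F(b+C\tau\Lambda^2)$, which gives \eqref{eq:upper}.

For \eqref{eq:rate}, take $\epsilon$ to be its right-hand side, with twice the constant of \eqref{eq:upper}. If $\epsilon>H^2/\mu$, there is nothing to prove. Otherwise $\Lambda\le3\ln(3\kappa KdT)$, and each of the two terms in \eqref{eq:upper} is at most $T/2$.
\end{proof}

Let $T^*(\epsilon)$ be the least positive number of rounds in which, for every domain $\W$, some protocol reaches expected gap at most $\epsilon$ on all instances satisfying Assumptions \ref{as:1}--\ref{as:4}.

\begin{corollary}[\textbf{\em Round complexity}]\label{cor:main}
Suppose that $\SNR\ge\max\{1,d/M\}$ and $0<\epsilon\le cH^2/(\mu KG\ln^2(3Kd))$. Then
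\[
c\Big(1+\frac{\sigma^2}{\mu K\epsilon}+\frac K{G\ln^3(3Kd)}\Big)\le T^*(\epsilon)\le C\Big(\frac{\sigma^2}{\mu K\epsilon}+\chi\sqrt\kappa\,\Lambda^3\Big(1+\frac KG\Big)\Big),
\]
where $\chi=1$ if $d\le M$, and $\chi=e^{C\sqrt{\ln d}}$ if $d>M$.
\end{corollary}

\begin{proof}
If $d\le M$, then $\nu\le1$ and $G\le\sqrt{2Md}$, so \eqref{eq:tau1} is at most $C(1+K/G)$. If $d>M$, then Lemma~\ref{lem:sum}(b) applies and $G\le\sqrt2\,d$. In both cases Theorem~\ref{thm:upper} gives the upper bound.

The statistical term of the lower bound is \eqref{eq:stat}. If $1\le T\le K/(CG\ln^3(3Kd))$, then $T\le K$ and \eqref{eq:comm} applies. It gives $\epsilon_T\ge cH^2/(\mu KG\ln^2(3Kd))$. This exceeds $\epsilon$ when the constant in the hypothesis is small enough.
\end{proof}

As in \eqref{eq:old}, performance is governed by \textbf{variance reduction} and \textbf{channel interference}, but the two now enter separately. In \eqref{eq:old}, the quantity $(K+1/\SNR)/M$ multiplies the variance term at every horizon. In Theorem~\ref{thm:upper} it appears only in the warm-up \eqref{eq:tau1}. After the warm-up, \eqref{eq:rate} improves on \eqref{eq:old} by a factor of order at least $\kappa(1+(K+1/\SNR)/M)$, and its leading term matches \eqref{eq:stat} up to a constant. The factor $\kappa$ is due to the optimizer of \cite{gl}, and the rest is due to exact aggregation. By \eqref{eq:comm}, a warm-up of about $K/G$ rounds cannot be avoided once $KH^2/\sigma^2$ exceeds $G^2$ by a polylogarithmic factor.

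\begin{remark}
Under its SNR condition, Corollary~\ref{cor:main} also describes what antennas are worth. For $M\ge d$, the communication term falls as $1/\sqrt M$. For $M<d$, it does not depend on $M$, up to the stated factors, provided that outdated estimates can be fed back.
\end{remark}

\begin{remark}
The bounds do not match in every regime. During the warm-up, the coefficient of $H^2/(\mu T)$ is $1/M$ in \eqref{eq:old} and $1/G^2$ in \eqref{eq:comm}, ignoring logarithms and $\kappa$. These have the same order only for bounded $d$. We do not claim optimality in $\kappa$, at low SNR, or for $d>M$ without channel feedback. The constants are not optimized, and the factor $\chi$ makes the gain of the second design an asymptotic one.
\end{remark}

\section{Conclusion}\label{sec:conc}

The interference term in the convergence bound for random orthogonalization can be removed for any numbers of clients and antennas, without CSIT and without additional slots or power per round. The cost is an additive warm-up. A blackboard simulation of the uplink shows that every interactive protocol pays such a cost. At high accuracy, bounded condition number and $\SNR\ge\max\{1,d/M\}$, it amounts to $K/\sqrt{d(M+d)}$ rounds, up to logarithmic factors and, for $d>M$, a factor $d^{o(1)}$. The exact dependence on $d$ of the error during the warm-up remains open.

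\end{document}
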